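\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\aco}{\operatorname{aco}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{\LARGE \bf On the Near-Optimality of Random Sensors for Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing $B$ sensors to minimize the trace of the steady state error covariance of the Kalman filter is NP-hard to approximate within any constant factor. We ask how many sensors are needed to match the optimal $B$ if they are chosen with no knowledge of the system. We show that for every stable system with $n$ states and a dynamics matrix of bounded norm, $O(\epsilon^{-3}B\log(6\kappa n/B))$ Gaussian sensors, drawn once at design-time, come within a factor $1+\epsilon$ of the best possible $B$ linear sensors. Here $\kappa$ is the peak transient gain of the system. The bound has no dependence on the process noise covariance or on the stability margin. We also show that after an arbitrary set of candidate sensors is randomly perturbed, a similar number of them achieves a ratio that depends only on the relative size of the perturbation. Finally, we give an example showing that for each fixed ratio, $\Theta(\min\{n,B\log(6\kappa n/B)\})$ is the optimal number of sensors among all system-independent designs. The logarithm is due to causality, and is absent in static estimation and in smoothing.
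\end{abstract}

\section{Introduction}

The accuracy of a Kalman filter is limited by the sensors that were installed before it began to run. In the {\it Kalman filtering sensor selection (KFSS)} problem, a designer is given a linear system and a library of candidate sensors, and must choose $B$ of them to minimize the steady state mean square estimation error (MSEE) \cite{zhang}. Ye, Roy and Sundaram \cite{ye} proved that this problem has no polynomial-time constant-factor approximation unless $P=NP$, and that the greedy algorithm can be arbitrarily bad. Their results were extended to the {\it a posteriori} error and to sensor attacks in \cite{yejournal}.

The hard instances in \cite{ye} have very simple dynamics, consisting of one slow mode and some white noise. The difficulty lies in the library, which encodes the search for a sparse solution of linear equations \cite{natarajan}. For that problem, compressed sensing shows that $O(B\log(n/B))$ random measurements can replace $B$ measurements tailored to the unknown \cite{candes,donoho}. This suggests the question that we study here: {\it how many sensors, chosen without looking at the system, are as good for Kalman filtering as the best $B$?} We first describe the closest existing work.

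When there are no dynamics, the {\it a posteriori} version of the question is answered by the theory of the randomized singular value decomposition. The analysis in \cite{hmt} shows that $m$ Gaussian measurements are within a factor $1+B/(m-B-1)$ of the best $B$ in expectation; see \cite{hinrichs} for related comparisons of random and optimal information. That argument can be applied at each frequency of a dynamical system, but the resulting estimator uses future measurements. We show that its conclusion is false for filtering.

The paper \cite{wakin} used random sensors to recover a sparse initial state of a system without process noise, and \cite{berberidis} compressed the measurements of a Kalman filter to reduce its running time. We assume no sparsity, allow arbitrary process noise, and use the same sensors at every time step.

The papers \cite{bopardikar,calle} sampled sensors at random from a given pool and bounded the resulting Gramian or error covariance by matrix concentration. The paper \cite{chamon} gave guarantees for greedy selection in terms of the system and noise matrices. Our benchmark is the optimal design with $B$ sensors, and our guarantees hold uniformly over the process noise covariance and as the poles approach the unit circle. This is the regime in which the gap in \cite{ye} becomes unbounded.

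We make three contributions. First, we give a smoothed analysis (in the sense of \cite{spielman}) of the KFSS problem. If any library is perturbed by Gaussian noise, then any prespecified set of sensors that exceeds the budget by a logarithmic factor achieves a ratio independent of the stability margin (Theorem~\ref{thm:perturbed}).

Second, and mainly, we show that {\it $O(B\log(6\kappa n/B))$ Gaussian sensors are within a factor $1+\epsilon$ of the best $B$ sensors from any library}, for fixed $\epsilon$ and dynamics of bounded norm (Theorem~\ref{thm:main}). For symmetric dynamics, which include all the systems constructed in \cite{ye}, $O(B+\log n)$ sensors suffice. We know of no earlier guarantee of this type for the Kalman filter, with any constant in place of $1+\epsilon$.

Third, we show that no system-independent design can use fewer sensors than our general bound, up to a factor that depends only on the target ratio (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).

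Section~\ref{sec:formulation} states the problem. Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusions} concludes.

\subsection{Notation and terminology}
For a matrix $X$, we write $X^T$, $X^*$, $\|X\|$ and $\|X\|_F$ for its transpose, conjugate transpose, spectral norm and Frobenius norm. A {\it standard Gaussian} matrix has independent $\mathcal N(0,1)$ entries. For a set $\mathcal S$ of matrices, $\aco(\mathcal S)$ is the set of finite sums $\sum_i t_iX_i$ with $X_i\in\mathcal S$, $t_i\in\mathbb C$ and $\sum_i|t_i|\le1$. Logarithms are natural, and $c$ denotes a positive absolute constant that may change between occurrences.

The symbol $\int$ denotes the mean over the unit circle. We write transfer functions in the delay variable $\zeta$. Thus $\mathcal H^\infty$, the set of bounded analytic matrix functions on $|\zeta|<1$ with the supremum norm $\|\cdot\|_\infty$, consists of causal filters. We allow complex coefficients, since taking the real part of an estimate of a real vector does not increase its error.

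A {\it process} is a square-summable moving average of the underlying white noises. A process $z$ is stationary and has a spectral density $S_z$. We set $\rms{z}^2=\E\|z[0]\|^2$, where any random measurement matrix is held fixed. For a bounded filter $H$,
\begin{equation}
\rms{Hz}^2=\int\tr(HS_zH^*)\le\|H\|_\infty^2\rms{z}^2 .
\label{eq:spectral}
\end{equation}

\section{Problem Formulation}\label{sec:formulation}

We study the system
\begin{equation}
x[k+1]=Ax[k]+w[k],\qquad y[k]=Cx[k]+v[k],
\end{equation}
where $x[k]\in\R^n$, and $w$ and $v$ are independent zero-mean white Gaussian noises with covariances $W\ne0$ and $V$. Both covariances may be singular. Each row of $C$ is one sensor. The matrix $A$ is stable (its spectral radius is less than $1$), and $x$ is the stationary solution.

Let $P(C,V)$ be the covariance of $x[k]-\E[x[k]\mid y[j],\,j\le k]$, and let
\begin{equation}
\Sigma(C,V)=AP(C,V)A^T+W .
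\label{eq:couple}
\end{equation}
These are the steady state {\it a posteriori} and {\it a priori} error covariances of the Kalman filter \cite{anderson}. Being errors of conditional expectations, they satisfy $P\preceq\Sigma$, and they do not increase when sensors are added or when $V$ is replaced by $0$.

Fix an integer budget $1\le B<n$. The KFSS problem with unit costs minimizes $\tr\Sigma$ over all choices of at most $B$ rows from a given library. We compare with the stronger benchmark
\begin{equation}
J_B\triangleq\inf_{C_0\in\R^{B\times n}}\tr\Sigma(C_0,0)\ \ge\ \tr W .
\end{equation}
The number $J_B$ is a lower bound on the optimal KFSS cost for every library and every sensor noise covariance.

\begin{problem}\label{prob}
(Oblivious Sensor Design) Given a class of systems $(A,W)$ and a ratio $K>1$, find the least $m$ for which there is a random matrix $C\in\R^{m\times n}$, whose distribution does not depend on the system, such that every system in the class satisfies $\tr\Sigma(C,0)\le KJ_B$ with probability at least $1/2$.
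\end{problem}

The answer involves the {\it transient gain}
$\kappa(A)\triangleq\sup_{j\ge0}\|A^j\|$, which equals $1$ whenever $\|A\|\le1$. For a stable $n\times n$ matrix $A$, define
\begin{equation}
d(A)\triangleq\begin{cases}2B\log 6&\text{if }A=A^T,\\ 2B\log(6\kappa(A)n/B)&\text{otherwise.}\end{cases}
\label{eq:d}
\end{equation}
We will use the inequalities $d(A)\ge B$ and $B\log(6n/B)\ge\log n$.

\section{Performance Analysis}\label{sec:analysis}

Since the Kalman filter is optimal, we can bound its MSEE by exhibiting any good causal estimator. We will use the benchmark sensors to construct a causal filter $H$ that nearly reproduces $x$ and has small Frobenius norm at every frequency. Such a filter is insensitive to the distortion caused by random measurements. It appears only in the analysis, so the benchmark sensors never have to be found.

\begin{definition}
For a subspace $\mathcal U\subseteq\R^n$, let $\mathcal T(A,\mathcal U)$ be the set of processes $s$ such that $s[k]-As[k-1]\in\mathcal U$ for all $k$.
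\end{definition}

We need four lemmas, which are proved in the appendix.

\begin{lemma}\label{lem:split}
Let $C_0\in\R^{B\times n}$ and $J_0=\tr\Sigma(C_0,0)$. There are a $B$-dimensional subspace $\mathcal U$ and processes $s,e$ determined by $w$ such that $x=s+e$, $s\in\mathcal T(A,\mathcal U)$, and
\[
\rms{e}^2\le J_0,\qquad \rms{Ae}^2=J_0-\tr W .
\]
\end{lemma}

\begin{lemma}\label{lem:theta}
Let $A\in\R^{n\times n}$ be stable, let $\dim\mathcal U=B$, and let $d=d(A)$. There is an $(n-B)\times n$ matrix function $\Theta$, whose entries are ratios of polynomials of degree at most $n$ with denominators that do not vanish on $|\zeta|\le1$, such that
\begin{enumerate}
\item[(a)] $\Theta s=0$ for all $s\in\mathcal T(A,\mathcal U)$;
\item[(b)] $\Theta(\zeta)\Theta(\zeta)^*=I$ for $|\zeta|=1$;
\item[(c)] $\|\Theta(a)\|\le1$ and $\|\Theta(a)\|_F^2\ge n-B-d$ for $|a|\le1$.
\end{enumerate}
\end{lemma}

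For $|\zeta|=1$, the matrix $\Pi(\zeta)=I-\Theta(\zeta)^*\Theta(\zeta)$ is an orthogonal projection of rank $B$. Let $\mathcal D$ be the set of all differences $\Theta(a)^*-\Theta(a')^*$ with $|a|,|a'|\le1$ whose Frobenius norm is at most $2\sqrt d$. Define
\[
\mathcal S=\{\Pi(\zeta):|\zeta|=1\}\cup\{X\Theta(\zeta):X\in\mathcal D,\ |\zeta|=1\}.
\]
Every $X\in\mathcal S$ satisfies $\|X\|\le2$ and $\|X\|_F\le2\sqrt d$. The next lemma is the main step.

\begin{lemma}\label{lem:filter}
In the setting of Lemma~\ref{lem:theta}, for every $\alpha\in(0,1]$ there is an $n\times n$ filter $H\in\mathcal H^\infty$ such that
\begin{enumerate}
\item[(a)] $Hs=s$ for all $s\in\mathcal T(A,\mathcal U)$;
\item[(b)] $\|I-H\|_\infty\le1+11\alpha$;
\item[(c)] for almost every $|\zeta|=1$, we have $\|H(\zeta)\|_F\le15\sqrt d/\alpha$ and $H(\zeta)\in(8/\alpha)\aco(\mathcal S)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gauss}
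Let $G\in\R^{m\times n}$ be standard Gaussian, and define $M=[\,I_m\ \ G/\sqrt m\,]$, $\Delta=M^TM-I$ and $\Delta_0=G^TG/m-I$.
\begin{enumerate}
\item[(a)] For a fixed complex matrix $X$, complex vector $r$ and real matrix $\Xi$ of compatible sizes,
\begin{align*}
\E\|X\Delta_0r\|^2&\le2\|X\|_F^2\|r\|^2/m,\\
\E\|X\Delta r\|^2&\le12\|X\|_F^2\|r\|^2/m,\\
\E[(\tr(\Delta_0\Xi))^2]&\le2\|\Xi\|_F^2/m .
\end{align*}
\item[(b)] Let $\mathcal S$ be the set defined above for a fixed stable matrix $\tilde A$ of size $\tilde n=m+n$ and a fixed $B$-dimensional subspace. If $m\ge c(d(\tilde A)+\log\tilde n)$, then with probability at least $0.9$ we have $\|X\Delta Y\|\le1/128$ for all $X,Y\in\mathcal S$.
\end{enumerate}
\end{lemma}

\subsection{Randomly perturbed libraries}

Let $\bar C\in\R^{m\times n}$ be any fixed matrix whose rows have norm at most $h$. We consider the sensors
\begin{equation}
C=\bar C+G,\qquad V=\nu I,
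\label{eq:model}
\end{equation}
where $G$ is standard Gaussian and $\nu\ge0$. After rescaling, this describes sensors of norm at most $1$ whose entries are perturbed with standard deviation $1/h$. The case $h=0$ gives purely random sensors. Set $d_0=d(A)$, and $d_h=2B\log(6(1+h)\kappa(A)n/B)$ for $h>0$.

\begin{proposition}\label{prop:constant}
Fix $C_0\in\R^{B\times n}$ and let $J_0=\tr\Sigma(C_0,0)$. If $m\ge c(d_h+\log n)$, then with probability at least $0.8$ the sensors \eqref{eq:model} satisfy
\[
\tr P(C,V)\le c\big((1+h^2)J_0+\nu\big).
\]
\end{proposition}

\begin{proof}
We first absorb $\bar C$ into the state. Define
\[
T=\begin{bmatrix}\bar C/\sqrt m\\ I_n\end{bmatrix},\qquad \tilde A=TA\,[\,0\ \ I_n\,].
\]
Take $s$, $e$ and $\mathcal U$ from Lemma~\ref{lem:split}, and let $\tilde x=Tx$, $\tilde s=Ts$ and $\tilde e=Te$. Then $\tilde s\in\mathcal T(\tilde A,T\mathcal U)$. Since $\|T\|^2\le1+h^2$, we have $\rms{\tilde e}^2\le(1+h^2)J_0$. With $M$ as in Lemma~\ref{lem:gauss}, the measurements are $y=\sqrt m\,M\tilde x+v$.

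For $j\ge1$ we have $\tilde A^j=TA^j[\,0\ \ I_n\,]$. Hence $\tilde A$ is stable and $\kappa(\tilde A)\le(1+h)\kappa(A)$. If $h=0$ and $A$ is symmetric, then so is $\tilde A$. Using $\log(1+m/n)\le\sqrt{m/n}$, we obtain
\[
d(\tilde A)+\log(m+n)\le d_h+\log n+3\sqrt{Bm}.
\]
Since $B\le d_h$, a large enough constant in our hypothesis ensures that Lemma~\ref{lem:gauss}(b) applies and that $d(\tilde A)\le m$.

Let $H$ be given by Lemma~\ref{lem:filter} for $(\tilde A,T\mathcal U)$ with $\alpha=1$. Note that $H$ does not depend on $G$. By Lemma~\ref{lem:filter}(c) and Lemma~\ref{lem:gauss}(b), with probability at least $0.9$ we have $\|H\Delta H\|_\infty\le64/128=1/2$. On this event, the Neumann series shows that $(I+H\Delta H)^{-1}$ belongs to $\mathcal H^\infty$ and has norm at most $2$. Consider the causal estimator
\[
z=(I+H\Delta H)^{-1}HM^Ty/\sqrt m .
\]
Let $r=(I-H^2)\tilde x$. Since $H\tilde s=\tilde s$ and $\|H\|_\infty\le13$, we have $r=(I-H^2)\tilde e$ and $\rms r\le170\rms{\tilde e}$. Substituting $\tilde x=H(H\tilde x)+r$ in the term $H\Delta\tilde x$ gives
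\[
HM^TM\tilde x=H\tilde x+H\Delta\tilde x=(I+H\Delta H)H\tilde x+H\Delta r .
\]
Therefore, with $f=H\Delta r+HM^Tv/\sqrt m$,
\[
z-\tilde x=-(I-H)\tilde e+(I+H\Delta H)^{-1}f ,
\]
and so $\rms{z-\tilde x}\le12\rms{\tilde e}+2\rms f$.

The processes $r$ and $v$ are independent and do not depend on $G$. We apply Lemma~\ref{lem:gauss}(a) to the eigenvectors of $S_r(\zeta)$ in Eq.~\eqref{eq:spectral}, and use $\E[M^TM]=I$ and Lemma~\ref{lem:filter}(c). This gives
\[
\E_G\rms f^2\le\frac{225\,d(\tilde A)}{m}\big(12\rms r^2+\nu\big).
\]
By Markov's inequality, $\rms f^2\le c((1+h^2)J_0+\nu)$ with probability at least $0.9$. When both events occur, the last $n$ entries of $z$ form a causal estimate of $x$ with the claimed error.
\end{proof}

\begin{theorem}\label{thm:perturbed}
Let $A$ be stable, let $\delta\in(0,1)$, and suppose that
\[
m\ge c\,B\log\Big(\frac{6(1+h)\kappa(A)n}{B}\Big)\log\frac2\delta .
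\]
Then with probability at least $1-\delta$, the sensors \eqref{eq:model} satisfy
\[
\tr\Sigma(C,V)\le J_B+c\|A\|^2\big((1+h^2)J_B+\nu\big).
\]
\end{theorem}

\begin{proof}
Fix $C_0$. Split the sensors into $\lceil\log_2(1/\delta)\rceil$ groups, each large enough for Proposition~\ref{prop:constant}. The groups are independent and each succeeds with probability at least $1/2$. Thus some group succeeds with probability at least $1-\delta$, and the full set of sensors is at least as good as that group. Eq.~\eqref{eq:couple} and $\tr W\le J_0$ then give the claim with $J_0$ in place of $J_B$.

Now take a sequence of matrices $C_0$ whose costs decrease to $J_B$. The events that the corresponding bounds hold are nested, so their intersection has probability at least $1-\delta$.
\end{proof}

In particular, suppose that $\|A\|\le1$ and $V=0$, as in the instances of \cite{ye}. Then the first $m$ sensors of any perturbed library with at least $m$ sensors achieve the ratio $O(1+h^2)$, however close the poles are to the unit circle.

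\subsection{Near-optimality of random sensors}

For purely random sensors, the constant factor can be reduced to $1+\epsilon$. We use half of the sensors to obtain a rough estimate, and the other half to measure its residual. A similar refinement is used for static low-rank approximation in \cite{deshpande}.

\begin{theorem}\label{thm:main}
Let $A$ be stable, let $\epsilon,\delta\in(0,1)$ and $\nu\ge0$, and let $G\in\R^{m\times n}$ be standard Gaussian with
\[
m\ge c\Big(\frac{\max\{1,\|A\|^2\}\,d(A)}{\epsilon^3}+\log n\Big)\log\frac2\delta ,
\]
where $d(A)$ is defined in Eq.~\eqref{eq:d}. Then for each $W$, with probability at least $1-\delta$,
\[
\tr\Sigma(G,\nu I)\le(1+\epsilon)J_B+\epsilon\nu .
\]
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:perturbed}, it suffices to fix $C_0$, drop the factor $\log(2/\delta)$, and prove the bound with $J_0$ in place of $J_B$ with probability at least $1/2$.

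Take two disjoint blocks $G_1,G_2$ of $G$, each with $m'=\lfloor m/2\rfloor$ rows, and write their outputs as $y_i=G_ix+v_i$. Let $\hat x[k]=\E[x[k]\mid y_1[j],\,j\le k]$ and $\hat e=x-\hat x$. By Proposition~\ref{prop:constant} with $h=0$, with probability at least $0.8$,
\begin{equation}
\rms{\hat e}^2\le c(J_0+\nu).
\label{eq:rough}
\end{equation}
Fix any $G_1$ for which this holds.

Take $s$, $e$ and $\mathcal U$ from Lemma~\ref{lem:split}, and let $\mathcal U'$ be a $B$-dimensional subspace containing $A\mathcal U$. Then $As\in\mathcal T(A,\mathcal U')$. Let $H$ be given by Lemma~\ref{lem:filter} for $(A,\mathcal U')$ with $\alpha=\epsilon/100$. We estimate $Ax$ causally by
\[
z=HA\big(\hat x+G_2^T(y_2-G_2\hat x)/m'\big).
\]
With $\Delta_0=G_2^TG_2/m'-I$, the expression in parentheses equals $x+\Delta_0\hat e+G_2^Tv_2/m'$. Hence $Ax-z=b-f$, where
\[
b=(I-H)Ae,\qquad f=HA\big(\Delta_0\hat e+G_2^Tv_2/m'\big).
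\]
Let $\beta=\re\E[b[0]^*f[0]]$, with $G_2$ held fixed. By Eq.~\eqref{eq:couple} and the optimality of the conditional expectation,
\begin{equation}
\tr\Sigma(G,\nu I)\le\tr W+\rms b^2-2\beta+\rms f^2 .
\label{eq:expand}
\end{equation}
We bound the last three terms in turn. By Lemma~\ref{lem:split} and Lemma~\ref{lem:filter}(b),
\begin{equation}
\rms b^2\le(1+\epsilon/4)(J_0-\tr W).
\label{eq:bias}
\end{equation}

Next, let $b'$ be the output of the (noncausal) adjoint filter $(HA)^*$ applied to $b$. Since $v_2$ is independent of $b$, we have $\beta=\tr(\Delta_0\Xi)$, where $\Xi=\re\E[\hat e[0]b'[0]^*]$ does not depend on $G_2$. Moreover,
\[
\|\Xi\|_F\le\rms{\hat e}\rms{b'}\le3\|A\|\rms{\hat e}\rms b .
\]
Lemma~\ref{lem:gauss}(a) and Eqs.~\eqref{eq:rough} and \eqref{eq:bias} now give
\[
\E_{G_2}[\beta^2]\le c\|A\|^2(J_0+\nu)^2/m' .
\]

Finally, Eq.~\eqref{eq:spectral}, Lemma~\ref{lem:filter}(c) and Lemma~\ref{lem:gauss}(a) give
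\[
\E_{G_2}\rms f^2\le\frac{225\|A\|^2d(A)}{\alpha^2m'}\big(2\rms{\hat e}^2+\nu\big).
\]
By the choice of $m$ and Markov's inequality, both $|\beta|$ and $\rms f^2$ are at most $\epsilon(J_0+\nu)/4$ with probability at least $0.8$ over $G_2$. In that case, the right side of \eqref{eq:expand} is at most $(1+\epsilon)J_0+\epsilon\nu$. The overall probability is at least $0.8^2>1/2$.
\end{proof}

\begin{remark}
The factor $\|A\|^2$ comes only from the prediction step. The process $e$ constructed in Lemma~\ref{lem:split} satisfies $\rms e^2=\tr P(C_0,0)$. Estimating $x$ instead of $Ax$ in the proof above therefore gives the same theorem for the {\it a posteriori} error, with benchmark $\inf_{C_0}\tr P(C_0,0)$ and without the factor $\max\{1,\|A\|^2\}$.
\end{remark}

\section{Lower Bound}\label{sec:lower}

Without dynamics, $O(B)$ random sensors are enough for a constant ratio \cite{hmt}. In this section, we show that for filtering, the logarithms of both $n/B$ and $\kappa$ are necessary. The example is a bank of delay lines. The optimal sensors read each input exactly as it enters, whereas oblivious sensors learn it gradually as it travels down the line.

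\begin{example}\label{ex}
Let $n\ge8B$ and $\kappa\ge1$. Set $\ell=\lfloor n/(2B)\rfloor-1$, $p=n-B(\ell+1)$ and $g=\min\{\sqrt2,\kappa^{1/\ell}\}$. The state consists of blocks $x_0,\dots,x_\ell\in\R^B$ and $x'\in\R^p$, with
\[
x_0[k+1]=u[k],\quad x_{j+1}[k+1]=g\,x_j[k]\quad(0\le j<\ell),
\]
and $x'[k+1]=u'[k]$. Here $u$ and $u'$ are independent white noises with covariances $(p/B)I_B$ and $I_p$.
\end{example}

The dynamics matrix $A$ of this example is nilpotent, with $\|A\|\le\sqrt2$ and $\kappa(A)=g^\ell\le\kappa$. Measuring $x_0$ exactly gives $\Sigma=W$, so $J_B=\tr W=2p$. These properties are shared by every rotated system $(OAO^T,OWO^T)$ with $O$ orthogonal.

\begin{theorem}\label{thm:lower}
Let $B\le m\le n/8$ and $\kappa\ge1$. For every distribution of $C\in\R^{m\times n}$, there is a rotation of the system in Example~\ref{ex} for which, with probability at least $3/4$,
\begin{equation}
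\frac{\tr\Sigma(C,0)}{J_B}\ge1+\frac{\min\{n,\,B\log(6\kappa n/B)\}}{300\,m}.
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
By Fubini's theorem, it suffices to prove the claim when $O$ is uniformly distributed and independent of $C$. The cost depends only on the row space of $CO$, and enlarging this space cannot increase the cost. We may thus assume that it is a uniformly distributed $m$-dimensional subspace. Equivalently, the unrotated system is measured by a standard Gaussian matrix $[\,G\ \ G'\,]$, where $G'\in\R^{m\times p}$ acts on $x'$.

The term $G'x'[k]$ is white measurement noise for the delay lines, so each measurement has information matrix $R=G^T(G'G'^T)^{-1}G$. Let $R_{ji}$ be the diagonal entry of $R$ that corresponds to coordinate $i$ of $x_j$. Since $p\ge n/2\ge4m$, the formula for the mean of an inverse Wishart matrix gives
\[
\E R_{ji}=\frac{m}{p-m-1}\le\frac{2m}p .
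\]
Coordinate $i$ of $x_j[k]$ equals $g^j$ times a single scalar input, which has passed through the blocks $0,\dots,j$ by time $k$. Revealing all other scalar inputs of the delay lines can only decrease its conditional variance. This variance is therefore at least $1/Z_{ji}$, where
\[
Z_{ji}=g^{-2j}\Big(\frac Bp+\sum_{l=0}^jg^{2l}R_{li}\Big).
\]
As $B\le m$, we have $\E Z_{ji}\le z_j\triangleq(3m/p)\sum_{l=0}^jg^{-2l}$.

In the following sums, $0\le j<\ell$ and $1\le i\le B$. Let $S=\sum_{j,i}1/z_j$. The Cauchy--Schwarz inequality gives
\[
S^2\le\Big(\sum_{j,i}1/Z_{ji}\Big)\Big(\sum_{j,i}Z_{ji}/z_j^2\Big).
\]
The last factor has mean at most $S$, so it is at most $4S$ with probability at least $3/4$. On this event, Eq.~\eqref{eq:couple} and $g\ge1$ show that the cost is at least $2p+S/4$.

It remains to bound $S$. We have $\sum_{l=0}^jg^{-2l}\le j+1$ and $(1-g^{-2})\sum_{l=0}^jg^{-2l}\le1$. Also, $1-g^{-2}\ge\log g$ for $1\le g\le\sqrt2$, and $\ell\log g\ge\min\{\ell/3,\log\kappa\}$. Hence $S\ge pD/(3m)$, where
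\[
D=B\max\big\{\log(\ell+1),\ \min\{\ell/3,\log\kappa\}\big\}.
\]
The ratio is thus at least $1+D/(24m)$. Note that $\ell\ge3$ and $\ell\ge n/(4B)$, so $\log(6n/B)\le\log(24\ell)\le4\log(\ell+1)$. If $\log\kappa\le\ell/3$, then $D\ge B\log(6\kappa n/B)/5$. Otherwise $D\ge B\ell/3\ge n/12$. In both cases we obtain \eqref{eq:lower}.
\end{proof}

We can now answer Problem~\ref{prob}.

\begin{corollary}\label{cor:tight}
Let $K>1$, $\kappa\ge1$ and $n\ge8B$. For the class of stable systems with $\|A\|\le2$ and $\kappa(A)\le\kappa$, the solution to Problem~\ref{prob} is
\[
\min\{n,\ B\log(6\kappa n/B)\}
\]
up to factors that depend only on $K$.
\end{corollary}

\begin{proof}
For the upper bound, use either $C=I$ or Theorem~\ref{thm:main}. For the lower bound, there is nothing to prove if $m>n/8$, and Theorem~\ref{thm:lower} covers $B\le m\le n/8$. To rule out $m<B$, take $A=\mathrm{diag}(\lambda I_B,0)$ and $W=\mathrm{diag}(I_B,0)$, so that $J_B=B$. Some unit vector supported on the first $B$ coordinates lies in the kernel of $C$. The component of the state along it is independent of the measurements, so the cost is at least $1/(1-\lambda^2)$. This exceeds $KB$ for $\lambda$ close to $1$.
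\end{proof}

\begin{remark}
The logarithm disappears if future measurements may be used. At each frequency, the spectral density of the process $s$ in Lemma~\ref{lem:split} has rank at most $B$. Its range thus lies in the complex span of a real matrix $U$ with at most $2B$ orthonormal columns. Apply the least squares estimator $U(GU)^\dagger$ at that frequency, where $\dagger$ denotes the pseudo-inverse. For $V=0$ and $m\ge2B+2$, the Gaussian moment formulas in \cite[Sec.~10]{hmt} bound the expected MSEE of this smoother by $(1+\frac{2B}{m-2B-1})J_B$ for every stable system.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Although the best $B$ sensors in a library are hard to approximate, we showed that their performance is matched by logarithmically more sensors drawn at random, and that this overhead is optimal. We also showed that a random perturbation of any library, together with a similar increase in the budget, removes the dependence of the ratio on the stability margin. Our bounds do not settle the dependence on the accuracy: Theorem~\ref{thm:main} has the factor $\epsilon^{-3}$, while Theorem~\ref{thm:lower} requires only $\epsilon^{-1}$. Closing this gap, and deciding whether the term $\log n$ is needed for symmetric dynamics, are left open.

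\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:split}:}
Let $s[k]=\E[x[k]\mid C_0x[j],\,j\le k]$ and $e=x-s$. The prediction of $x[k]$ from the measurements up to time $k-1$ is $As[k-1]$. Thus $s[k]-As[k-1]$ is a linear function of the innovation $C_0(x[k]-As[k-1])\in\R^B$. By stationarity, this function does not depend on $k$, and we take $\mathcal U$ to contain its range. The covariance of $e[k]$ is $P(C_0,0)$, so the remaining claims follow from $P\preceq\Sigma$ and Eq.~\eqref{eq:couple}.\hfill\QED

\subsection*{Proof of Lemma \ref{lem:theta}:}
Let the columns of $U$ and the rows of $N$ be orthonormal bases of $\mathcal U$ and $\mathcal U^\perp$, respectively. The matrix $R(\zeta)=N(I-\zeta A)$ has full row rank for $|\zeta|\le1$. By the matrix Fej\'er--Riesz theorem \cite{rosenblum}, there is a square matrix polynomial $Y$ of degree at most $1$, invertible for $|\zeta|\le1$, such that $YY^*=RR^*$ on the circle. Set $\Theta=Y^{-1}R$. Cramer's rule gives the degree bound, and (a) and (b) are immediate. The maximum principle gives $\|\Theta(a)\|\le1$.

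It remains to prove the second inequality in (c) for $|a|<1$. Define $u(\zeta)=\log\det(R(\zeta)R(\zeta)^*)$ and $\varphi(\omega)=(a+\omega)/(1+\bar a\omega)$. Let $\bar u(\rho)$ be the mean of $u\circ\varphi$ over $|\omega|=\rho$. Since $1-t\le-\log t$ and $\log|\det Y|$ is harmonic,
\begin{equation}
\begin{split}
n-B-\|\Theta(a)\|_F^2&\le-\log\det(\Theta(a)\Theta(a)^*)\\
&=\bar u(1)-u(a).
\end{split}
\label{eq:deficit}
\end{equation}

Let $F(\zeta)=(I-\zeta A)^{-1}U$. Jacobi's identity for complementary minors, applied to $(I-\zeta A)(I-\zeta A)^*$ in the basis given by $N$ and $U$, yields
\[
u(\zeta)=2\log|\det(I-\zeta A)|+\log\det(F(\zeta)^*F(\zeta)).
\]
The first term is harmonic. For the second, we have $F(\zeta)=E(\zeta)F(a)$, where $E(\zeta)=I+(\zeta-a)A(I-\zeta A)^{-1}$. As $F$ has $B$ columns, for $0<\rho\le1$ we obtain
\begin{equation}
\bar u(\rho)-u(a)\le2B\int\log\|E(\varphi(\rho\,\omega))\| ,
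\label{eq:growth}
\end{equation}
where the mean is over $|\omega|=1$.

{\it General $A$.} Let $\rho=1-B/n$. For $\zeta=\varphi(\omega)$ with $|\omega|=\rho$,
\[
\frac{|\zeta-a|}{1-|\zeta|}\le\frac{2|\zeta-a|}{1-|\zeta|^2}=\frac{2\rho|1+\bar a\omega|}{1-\rho^2}\le\frac{2\rho}{1-\rho}.
\]
Since $\|A(I-\zeta A)^{-1}\|\le\kappa(A)/(1-|\zeta|)$ and $\kappa(A)\ge1$, it follows that $\|E(\zeta)\|\le2\kappa(A)/(1-\rho)$. Hence \eqref{eq:growth} gives $\bar u(\rho)-u(a)\le2B\log(2\kappa(A)n/B)$.

To pass from radius $\rho$ to radius $1$, write $R(\varphi(\omega))=(R_0+\omega R_1)/(1+\bar a\omega)$ with constant matrices $R_0,R_1$. Define
\[
\psi(\xi)=\log\det\big((\xi R_0+R_1)(\xi R_0+R_1)^*\big).
\]
By the Cauchy--Binet formula, $\psi$ is the logarithm of a sum of squared moduli of polynomials. It is therefore subharmonic, and its mean $\bar\psi(t)$ over $|\xi|=t$ is nondecreasing in $t$. The circle means of $\log|1+\bar a\omega|$ vanish for radii at most $1$, so
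\[
\bar u(1)=\bar\psi(1)\le\bar\psi(1/\rho)=\bar u(\rho)+2(n-B)\log(1/\rho).
\]
The last term is at most $2B$. Thus \eqref{eq:deficit} is at most $2B\log(6\kappa(A)n/B)$.

{\it Symmetric $A$.} Let $\zeta=\varphi(\omega)$ with $|\omega|=1$. Each eigenvalue $\lambda\in(-1,1)$ of $A$ satisfies $|1-\zeta\lambda|\ge|\im\zeta|=|1-\zeta^2|/2$. We also have $|1-\zeta^2|\le|1-a^2|+2|\zeta-a|$ and $|\zeta-a|=(1-|a|^2)/|1+\bar a\omega|$. Therefore
\[
\|E(\zeta)\|\le\frac{|1-a^2|+4|\zeta-a|}{|1-\zeta^2|}\le\frac{6\,|1-a^2|}{|1+\bar a\omega|\,|1-\zeta^2|}.
\]
By Jensen's formula, the logarithm of the right side has mean $\log6$ over $|\omega|=1$. Eqs.~\eqref{eq:deficit} and \eqref{eq:growth} with $\rho=1$ complete the proof.\hfill\QED

\subsection*{Proof of Lemma \ref{lem:filter}:}
We will take $H=I-Q\Theta$, where $Q\in\mathcal H^\infty$ approximates $\Theta^*$. This is a Nehari problem \cite{nehari}, and Lemma~\ref{lem:theta}(c) says that $\Theta$ has bounded mean oscillation (BMO) in the Frobenius norm. We follow the Brownian motion approach to $H^1$--BMO duality (see \cite{bgs,varopoulos}). For vector-valued duality and for approximation in two matrix norms at once, see \cite{blasco,pisier}. We add an averaging step that keeps $\|Q\|_\infty$ close to $1$, and we keep track of the set in which $\Theta^*-Q$ takes its values.

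Let $\mathcal K=\aco(\mathcal D)$ and $\mathcal K_\alpha=\{X\in\mathcal K:\|X\|\le2\alpha\}$. Both sets are compact and absolutely convex.

{\it Step 1: Stopping times.} Let $Z_t$ be a planar Brownian motion started at $0$ and stopped at the time $\tau$ when it reaches the unit circle. Let $\mathcal F_t$ be its filtration. The point $Z_\tau$ is uniform on the circle, and $\Lambda_t=\Theta(Z_t)^*$ is a bounded continuous martingale. Set $\tau_0=0$ and
\[
\tau_{j+1}=\min\big\{\tau,\ \inf\{t>\tau_j:\|\Lambda_t-\Lambda_{\tau_j}\|_F\ge2\sqrt d\}\big\}.
\]
Each increment $X_j=\Lambda_{\tau_j}-\Lambda_{\tau_{j-1}}$ lies in $\mathcal D$. Orthogonality of martingale increments and Lemma~\ref{lem:theta}(b),(c) give
\[
\E\big[\|X_{j+1}\|_F^2\mid\mathcal F_{\tau_j}\big]\le n-B-\|\Lambda_{\tau_j}\|_F^2\le d .
\]
If $\tau_{j+1}<\tau$, then $\|X_{j+1}\|_F^2=4d$. Hence
\begin{equation}
\Pr(\tau_{j+1}<\tau\mid\mathcal F_{\tau_j})\le1/4 .
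\label{eq:sparse}
\end{equation}
In particular, $L=\max\{j:\tau_j<\tau\}$ has finite mean.

{\it Step 2: Averaging.} Define $\Phi_0=\Lambda_0$ and $\Phi_j=(1-\alpha)\Phi_{j-1}+\alpha\Lambda_{\tau_j}$. Then $\|\Phi_j\|\le1$. By induction, for $j\ge1$,
\begin{equation}
\Lambda_{\tau_j}-\Phi_{j-1}=\sum_{i=0}^{j-1}(1-\alpha)^iX_{j-i}\in\alpha^{-1}\mathcal K .
\label{eq:lag}
\end{equation}
It follows that $D_j\triangleq\Phi_j-\Phi_{j-1}=\alpha(\Lambda_{\tau_j}-\Phi_{j-1})$ lies in $\mathcal K_\alpha$. On the circle, define $\Phi(\zeta)=\E[\Phi_L\mid Z_\tau=\zeta]$. By convexity and Eq.~\eqref{eq:lag} with $j=L+1$, for almost every $\zeta$,
\begin{equation}
\|\Phi(\zeta)\|\le1,\qquad\Theta(\zeta)^*-\Phi(\zeta)\in\alpha^{-1}\mathcal K .
\label{eq:Phi}
\end{equation}

{\it Step 3: A dual estimate.} Define the seminorm $\pi(\Gamma)=\max_{X\in\mathcal K_\alpha}|\tr(X\Gamma)|$ on $(n-B)\times n$ matrices. Let $\Gamma(\zeta)$ be a matrix polynomial of this size with $\Gamma(0)=0$. Then $\Gamma_t=\Gamma(Z_t)$ is a bounded martingale with mean zero. We have $\Phi_L=\Phi_0+\sum_{j\ge1}\mathbf 1_{\{\tau_j<\tau\}}D_j$, where $\Phi_0$ is constant and the $j$th term is $\mathcal F_{\tau_j}$-measurable. Optional stopping gives
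\[
\int\tr(\Phi\Gamma)=\sum_{j\ge1}\E\big[\mathbf 1_{\{\tau_j<\tau\}}\tr(D_j\Gamma_{\tau_j})\big].
\]
By Eq.~\eqref{eq:sparse}, $\Pr(L=j\mid\mathcal F_{\tau_j})\ge3/4$ on the event $\{\tau_j<\tau\}$. Therefore
\begin{align*}
\Big|\int\tr(\Phi\Gamma)\Big|&\le\frac43\sum_{j\ge1}\E\big[\mathbf 1_{\{L=j\}}\pi(\Gamma_{\tau_j})\big]\\
&\le\frac43\,\E\sup_t\pi(\Gamma_t).
\end{align*}
The function $\pi(\Gamma(\zeta))^{1/2}$ is continuous, and it is the supremum of the subharmonic functions $|\tr(X\Gamma(\zeta))|^{1/2}$. It is thus subharmonic, and $\pi(\Gamma_t)^{1/2}$ is a submartingale. Doob's $L^2$ inequality gives $\E\sup_t\pi(\Gamma_t)\le4\,\E\pi(\Gamma_\tau)$, and so
\begin{equation}
\Big|\int\tr(\Phi\Gamma)\Big|\le\frac{16}3\int\pi(\Gamma).
\label{eq:dual}
\end{equation}

{\it Step 4: The filter.} By the Hahn--Banach theorem, the functional $\Gamma\mapsto\int\tr(\Phi\Gamma)$ on these polynomials extends to all integrable matrix functions on the circle, with the bound in \eqref{eq:dual}. The extension is continuous on $L^1$, so it has the form $\int\tr(\Psi\Gamma)$ for a bounded function $\Psi$. Test it on indicator functions multiplied by constant matrices from a countable dense set. This shows that for almost every $\zeta$, we have $|\tr(\Psi(\zeta)\Gamma)|\le\frac{16}3\pi(\Gamma)$ for all constant $\Gamma$. By the bipolar theorem, $\Psi(\zeta)\in\frac{16}3\mathcal K_\alpha$.

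Let $Q=\Phi-\Psi$. Then $\int Q(\zeta)\zeta^j=0$ for all $j\ge1$, so $Q\in\mathcal H^\infty$. By Eq.~\eqref{eq:Phi}, we have $\|Q\|_\infty\le1+32\alpha/3$, and $\Theta^*-Q\in(\alpha^{-1}+\frac{16}3)\mathcal K\subseteq(7/\alpha)\mathcal K$ almost everywhere on the circle.

The filter $H=I-Q\Theta$ now satisfies (a) and (b) by Lemma~\ref{lem:theta}. On the circle, $H=\Pi+(\Theta^*-Q)\Theta$. Hence $\|H(\zeta)\|_F\le\sqrt B+14\sqrt d/\alpha$ and $H(\zeta)\in(1+7/\alpha)\aco(\mathcal S)$, which gives (c).\hfill\QED

\subsection*{Proof of Lemma \ref{lem:gauss}:}
Proof of (a). For a standard Gaussian vector $\gamma$, the fourth moment formula gives
\[
\E\|X(\gamma\gamma^T-I)r\|^2=\|X\|_F^2\|r\|^2+\|X\bar r\|^2
\]
and $\mathrm{Var}(\gamma^T\Xi\gamma)\le2\|\Xi\|_F^2$. Averaging over the $m$ independent rows of $G$ proves the first and third bounds. For the second, write
\begin{equation}
\Delta=\begin{bmatrix}0&G/\sqrt m\\G^T/\sqrt m&\Delta_0\end{bmatrix}.
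\label{eq:blocks}
\end{equation}
The three nonzero blocks contribute terms to $X\Delta r$ whose second moments are at most $1$, $1$ and $2$ times $\|X\|_F^2\|r\|^2/m$. The second moment of their sum is at most three times the total.

Proof of (b). Let $d=d(\tilde A)$. We use two standard facts about real matrices $\Gamma_1,\Gamma_2$ with $\|\Gamma_i\|\le1$ and $\|\Gamma_i\|_F^2\le d$. For $t\ge1$ and $m\ge d+t$, each of the bounds
\[
\|\Gamma_1^TG\Gamma_2\|\le2\sqrt d+\sqrt{2t},\quad\|\Gamma_2^T\Delta_0\Gamma_2\|\le c\sqrt{\tfrac{d+t}m}
\]
fails with probability at most $\exp(-t)$. The first is Gordon's inequality combined with Gaussian concentration \cite[Sec.~10]{hmt}. The second is the sample covariance bound of \cite{koltchinskii}.

Fix $X,Y\in\mathcal S$, and let $\Gamma=\frac14[\,\re X^T\ \ \im X^T\ \ \re Y\ \ \im Y\,]$. Then $\|\Gamma\|\le1$, $\|\Gamma\|_F^2\le d$ and $\|X\Delta Y\|\le64\|\Gamma^T\Delta\Gamma\|$. Split the rows of $\Gamma$ into $\Gamma_1$ and $\Gamma_2$ according to Eq.~\eqref{eq:blocks}. With probability at least $1-2\exp(-t)$, we obtain
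\begin{equation}
\|X\Delta Y\|\le c\sqrt{(d+t)/m}.
\label{eq:pair}
\end{equation}

We next cover $\mathcal S$ by a net of polynomial size. Let $\eta=10^{-6}/\tilde n$, and take a uniform grid of $O(\tilde n^2)$ points in $[-1,1]$ with spacing at most $\eta/(2\tilde n)$. Classify the points of the closed disc by comparing the real and imaginary parts of each entry of $\Theta$ with each grid point. On each class, $\Theta$ varies by at most $\eta$ in norm. After clearing denominators, each of these $O(\tilde n^4)$ comparisons is the sign of a polynomial of degree at most $2\tilde n$ in two real variables. A family of $q$ polynomials of degree at most $l$ in two variables has $O(q^2l^2)$ sign patterns \cite{warren,pollack}. Thus there are $O(\tilde n^{10})$ classes.

Each element of $\mathcal S$ is determined by one point $\zeta$ or by three points $a,a',\zeta$. For each class, and each triple of classes, that gives rise to an element of $\mathcal S$, choose one such element. This yields a subset of $\mathcal S$ of size $O(\tilde n^{30})$ that approximates every element of $\mathcal S$ within $4\eta$.

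Take $t=c\log\tilde n$ in \eqref{eq:pair}. By a union bound and the hypothesis on $m$, with probability at least $0.99$ we have $\|X\Delta Y\|\le1/256$ for all pairs in the net. By Markov's inequality, with probability at least $0.99$ we also have $\|\Delta\|\le1+\|G\|_F^2/m\le101\tilde n$. Passing from the net to all of $\mathcal S$ then adds at most $16\eta\|\Delta\|<1/256$.\hfill\QED

\begin{thebibliography}{99}
\bibitem{zhang} H. Zhang, R. Ayoub and S. Sundaram, ``Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms,'' {\it Automatica}, vol. 78, 2017.
\bibitem{ye} L. Ye, S. Roy and S. Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.
\bibitem{yejournal} L. Ye, N. Woodford, S. Roy and S. Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' arXiv:2003.11951, 2020.
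\bibitem{natarajan} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' {\it SIAM J. Comput.}, vol. 24, 1995.
\bibitem{candes} E. J. Cand\`es and T. Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' {\it IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{donoho} D. L. Donoho, ``Compressed sensing,'' {\it IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' {\it SIAM Review}, vol. 53, 2011.
\bibitem{hinrichs} A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, ``Random sections of ellipsoids and the power of random information,'' {\it Trans. Amer. Math. Soc.}, vol. 374, 2021.
\bibitem{wakin} M. B. Wakin, B. M. Sanandaji and T. L. Vincent, ``On the observability of linear systems from random, compressive measurements,'' in {\it Proc. IEEE Conf. Decision and Control}, 2010.
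\bibitem{berberidis} D. Berberidis and G. B. Giannakis, ``Data sketching for large-scale Kalman filtering,'' {\it IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{bopardikar} S. D. Bopardikar, ``Sensor selection via randomized sampling,'' arXiv:1712.06511, 2017.
\bibitem{calle} C. I. Calle and S. D. Bopardikar, ``Probabilistic performance bounds for randomized sensor selection in Kalman filtering,'' arXiv:2103.11182, 2021.
\bibitem{chamon} L. F. O. Chamon, G. J. Pappas and A. Ribeiro, ``Approximate supermodularity of Kalman filter sensor selection,'' arXiv:1912.03799, 2019.
\bibitem{spielman} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' {\it J. ACM}, vol. 51, 2004.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, {\it Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{deshpande} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, ``Matrix approximation and projective clustering via volume sampling,'' {\it Theory of Computing}, vol. 2, 2006.
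\bibitem{rosenblum} M. Rosenblum and J. Rovnyak, {\it Hardy Classes and Operator Theory}. Oxford University Press, 1985.
\bibitem{nehari} Z. Nehari, ``On bounded bilinear forms,'' {\it Ann. of Math.}, vol. 65, 1957.
\bibitem{bgs} D. L. Burkholder, R. F. Gundy and M. L. Silverstein, ``A maximal function characterization of the class $H^p$,'' {\it Trans. Amer. Math. Soc.}, vol. 157, 1971.
\bibitem{varopoulos} N. Th. Varopoulos, ``The Helson--Szeg\H{o} theorem and $A_p$-functions for Brownian motion and several variables,'' {\it J. Funct. Anal.}, vol. 39, 1980.
\bibitem{blasco} O. Blasco, ``Hardy spaces of vector-valued functions: Duality,'' {\it Trans. Amer. Math. Soc.}, vol. 308, 1988.
\bibitem{pisier} G. Pisier, ``Interpolation between $H^p$ spaces and non-commutative generalizations I,'' {\it Pacific J. Math.}, vol. 155, 1992.
\bibitem{koltchinskii} V. Koltchinskii and K. Lounici, ``Concentration inequalities and moment bounds for sample covariance operators,'' {\it Bernoulli}, vol. 23, 2017.
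\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' {\it Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{pollack} R. Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' {\it C. R. Acad. Sci. Paris}, vol. 316, 1993.
\end{thebibliography}

\end{document}
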